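# NECESSARY AND SUFFICIENT CONDITIONS FOR GRADIENT CONVERGENCE IN GRADIENT METHODS WITH ERRORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which diminishing stepsizes $\gamma_t$ and errors $w_t$ can be tolerated by the method $x_{t+1}=x_t+\gamma_t(s_t+w_t)$, in which $s_t$ is a descent direction for a cost $f$. Bertsekas and Tsitsiklis proved that, unless $f(x_t)\to-\infty$, the cost converges and $\nabla f(x_t)\to0$. They assumed a Lipschitz gradient, square summable stepsizes, and errors that are either of the order of the stepsize or martingale differences with finite variance. We allow any modulus of continuity for $\nabla f$ and any sequence of errors. We give explicit conditions on $\gamma_t$ and $w_t$ that are necessary and sufficient for the same conclusion to hold for all costs and all descent directions. Nothing is assumed to be bounded. For martingale noise with a moment of order $p\in(1,2]$, we obtain a stepsize condition that is exact for nonincreasing stepsizes and improves on the known one for Hölder gradients. We also treat noise with long-range dependence.

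**Key words.** gradient methods, stochastic approximation, gradient convergence, modulus of continuity, heavy-tailed noise

**AMS subject classifications.** 62L20, 90C30

## 1. Introduction

This paper concerns the problem

$$
\text{minimize } f(x)\quad\text{subject to } x\in\Re^n, \tag{1.1}
$$

where $f$ is continuously differentiable and, for some $L>0$,

$$
\|\nabla f(x)-\nabla f(y)\|\le L\,\omega(\|x-y\|)\qquad\text{whenever }\|x-y\|\le1. \tag{1.2}
$$

The modulus $\omega:[0,\infty)\to[0,\infty)$ is continuous, concave, and nondecreasing, with $\omega(0)=0$ and $\omega(1)=1$. The choices $\omega(r)=r$ and $\omega(r)=r^\nu$, $0<\nu<1$, give the Lipschitz and Hölder cases. Every uniformly continuous gradient satisfies (1.2) for some $\omega$.

We study the iteration

$$
x_{t+1}=x_t+\gamma_t(s_t+w_t), \tag{1.3}
$$

in which

(a) the stepsizes are positive, with

$$
\gamma_t\to0,\qquad\sum_{t=0}^\infty\gamma_t=\infty; \tag{1.4}
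$$

(b) the directions satisfy, for some constants $0<c_1\le c_2$,

$$
c_1\|\nabla f(x_t)\|^2\le-\nabla f(x_t)'s_t,\qquad\|s_t\|\le c_2\|\nabla f(x_t)\|; \tag{1.5}
$$

(c) the errors $w_t$ are arbitrary vectors.

We say that $x_t$ has the *gradient convergence property* if either $f(x_t)\to-\infty$, or $f(x_t)$ has a finite limit and $\nabla f(x_t)\to0$. All limit points of such a sequence are stationary, since a limit point rules out the first alternative. Bertsekas and Tsitsiklis [BeT00] established this property for $\omega(r)=r$ and $\sum_t\gamma_t^2<\infty$, and for two classes of errors. Our aim is to find all the stepsizes and errors for which it is guaranteed.

The answer involves two recursions in which neither $f$ nor $s_t$ appears. Let

$$
\phi(r)=\int_0^r\omega(u)\,du,\qquad\Phi(z)=\phi(\|z\|),\qquad P(r)=r\omega(r),\qquad\Delta(\gamma)=\max_{0\le r\le1}\Big\{P(r)-\frac{r^2}{\gamma}\Big\}.
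$$

Starting from $z_0=0$ and $v_0=0$, and writing $a^+=\max\{a,0\}$, define

$$
z_{t+1}=z_t+\gamma_t\big(-\nabla\Phi(z_t)+w_t\big),\qquad b_t=\|\nabla\Phi(z_t)\|=\omega(\|z_t\|), \tag{1.6}
$$

$$
v_{t+1}=\big(v_t-\gamma_t\omega(v_t)\big)^++\gamma_tb_t. \tag{1.7}
$$

Our conditions are

(C1) $\ \sum_t\Delta(K\gamma_t)<\infty$ for every $K>0$;

(C2) $\ z_t\to0$;

(C3) $\ \sum_t\gamma_t\,\omega(v_t)^2<\infty$.

Condition (C1) holds automatically in the Lipschitz case, and reads $\sum_t\gamma_t^{(1+\nu)/(1-\nu)}<\infty$ in the Hölder case. Informally, the errors displace the iterate by about $z_t$, and this perturbs the gradient by about $b_t$. The series in (C3) measures how far such perturbations can raise the cost.

Our main result is that, under (1.4), *conditions* (C1)–(C3) *hold if and only if the method has the gradient convergence property for every $N\ge n$, every $f:\Re^N\to\Re$ satisfying* (1.2), *every starting point, and all directions satisfying* (1.5). Here the errors are extended to $\Re^N$ by zero coordinates, which does not affect the conditions. Necessity is proved for each individual pair of sequences $\gamma_t$, $w_t$. To our knowledge, the characterization is new even in the Lipschitz case.

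The same analysis yields a stochastic theorem that contains Propositions 1 and 3 of [BeT00]. Suppose, for instance, that $\omega(r)=r^\nu$, that the noise is a martingale difference with a moment of order $p\in[1+\nu,2]$, and that the stepsizes are nonincreasing. The exact stepsize condition is then

$$
\sum_{t=0}^\infty\gamma_t^{\,q}<\infty,\qquad q=1+\frac{2\nu(p-1)}{\nu+p-1}. \tag{1.8}
$$

Earlier work related to ours is of three kinds.

(1) *Descent arguments for martingale noise.* The Hölder case was studied by Lei et al. [LHLT20], Patel and Zhang [PaZ21], and Louzi [Lou24]. The last two papers obtain $\nabla f(x_t)\to0$ with probability 1 for general nonconvex costs, and [Lou24] allows directions of the form (1.5). This line of work takes $f$ bounded below and requires $\sum_t\gamma_t^{1+\nu}<\infty$. We need no lower bound, and the exponent in (1.8) exceeds $1+\nu$ whenever $p>1+\nu$. (These papers let the noise grow with $f(x_t)-\inf f$, a model that we do not treat.) Nguyen et al. [NNNM26] show that $\sum_t\gamma_t^p<\infty$ is the appropriate condition for noise with $p$ moments, under a negative drift or nonexpansiveness assumption. From [BeT00] we borrow the idea that a large gradient persists long enough to force a definite decrease in cost. It underlies our Lemma 1.

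(2) *Conditions on individual error sequences.* Kulkarni and Horn [KuH96] and Wang, Chong, and Kulkarni [WCK96] show that the condition of Kushner and Clark [KuC78], in several equivalent forms, is necessary and sufficient for stochastic approximation toward a single attracting point. Condition (C2) is of this type, and section 3 shows that it does not suffice in the present setting. The closest sufficient conditions are those of Walk [Wal92], which build on Ljung [Lju78]. They concern steepest descent for a cost that is bounded below and has a Lipschitz gradient, and are of the type $z_t\to0$, $\sum_t\gamma_t\|z_t\|^2<\infty$. The device of subtracting averaged errors from the iterates comes from these works. We use a nonlinear average adapted to $\omega$, and we subtract twice. The second subtraction is what makes the condition exact.

(3) *Results that confine the iterates.* The ODE method [KuC78], [Ben99] and the analyses in [MHKC20], [JCQ25] permit stepsizes that are not square summable. They rely on bounded iterates or a coercive cost, together with a Sard-type property of the critical values. We use none of these assumptions.

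Section 2 proves that (C1)–(C3) are sufficient, and section 3 that they are necessary. Section 4 deals with martingale noise, and section 5 with correlated noise.

## 2. Deterministic gradient methods with errors

Conditions (1.2) and (1.4) are in force from now on. By concavity, $\omega$ is subadditive, $\omega(r)/r$ is nonincreasing, and $\omega(Kr)\le K\omega(r)$ for $K\ge1$. Integrating (1.2) along a segment gives

$$
f(x+d)\le f(x)+\nabla f(x)'d+LP(\|d\|)\qquad\text{if }\|d\|\le1. \tag{2.1}
$$

Dividing a segment into short pieces shows that for each $\epsilon>0$ there is a $K_\epsilon>0$ with

$$
\|\nabla f(x)-\nabla f(y)\|\le\epsilon+K_\epsilon\|x-y\|\qquad\forall\,x,y. \tag{2.2}
$$

Our first lemma reduces the analysis to the set of times

$$
S=\{t:\|\nabla f(x_t)\|\le1\}.
$$

For later use, we prove it under a weaker form of (1.5), namely

$$
c_1\|\nabla f(x_t)\|^2\le-\nabla f(x_t)'s_t,\qquad\|s_t\|\le c_2\big(1+\|\nabla f(x_t)\|\big). \tag{2.3}
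$$

**LEMMA 1.** *Let $x_t$ satisfy* (1.3) *and* (2.3), *and suppose the following.*

(i) *There are numbers $\epsilon_\sigma\to0$ such that, whenever $\tau\ge\sigma$ and $\sum_{t=\sigma}^\tau\gamma_t\le1$,*

$$
\Big\|\sum_{t=\sigma}^\tau\gamma_tw_t\Big\|\le\epsilon_\sigma\Big(1+\max_{\sigma\le t\le\tau}\|\nabla f(x_t)\|\Big).
$$

(ii) *For each $\epsilon>0$ there is a $T$ such that $f(x_\tau)\le f(x_\sigma)+\epsilon$ whenever $T\le\sigma\le\tau$ and $\{\sigma,\dots,\tau\}\subset S$.*

*Then $x_t$ has the gradient convergence property.*

*Proof.* Fix $\delta\in(0,1]$, and let $M=c_2(2+1/\delta)$ and $\theta=\min\{1/2,c_1/(16M)\}$. By (2.2) with $\epsilon=\theta\delta/2$, there is a $\kappa>0$ such that

$$
\|\nabla f(y)-\nabla f(x)\|\le\theta\|\nabla f(x)\|\quad\text{if }\|\nabla f(x)\|\ge\delta\text{ and }\|y-x\|\le\kappa\|\nabla f(x)\|.
$$

Put $\eta=\min\{1,\kappa/(2M)\}$ and $\beta=c_1\eta/32$. Given $\sigma$, let $\bar\sigma$ be the first index with $\sum_{t=\sigma}^{\bar\sigma-1}\gamma_t\ge\eta/2$. For large $\sigma$ this sum is at most $\eta$. We claim that for all large $\sigma$ with $H=\|\nabla f(x_\sigma)\|\ge\delta$,

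$$
\begin{gathered}
f(x_{\bar\sigma})\le f(x_\sigma)-\beta H^2,\qquad\|\nabla f(x_{\bar\sigma})\|\le2H,\\
f(x_\tau)\le f(x_\sigma)+\beta H^2/4\quad\text{for }\sigma\le\tau\le\bar\sigma.
\end{gathered} \tag{2.4}
$$

Let $U$ be the closed ball of radius $\kappa H$ about $x_\sigma$. On $U$ the gradient norm lies between $H/2$ and $2H$. If $x_t,y\in U$, then $\|s_t\|\le MH$ and

$$
\nabla f(y)'s_t\le-c_1H^2/4+2\theta MH^2\le-c_1H^2/8.
$$

Take $\sigma$ so large that $\bar\epsilon=(2+1/\delta)\epsilon_\sigma\le\min\{\kappa/2,\beta/8\}$. If $\sigma<\tau\le\bar\sigma$ and $x_\sigma,\dots,x_{\tau-1}\in U$, then (i) gives

$$
\|x_\tau-x_\sigma\|\le(M\eta+\bar\epsilon)H\le\kappa H.
$$

By induction, $x_\sigma,\dots,x_{\bar\sigma}\in U$. By the mean value theorem, for some $y\in U$ depending on $\tau$,

$$
f(x_\tau)-f(x_\sigma)=\nabla f(y)'(x_\tau-x_\sigma)\le\Big(-\frac{c_1}8\sum_{t=\sigma}^{\tau-1}\gamma_t+2\bar\epsilon\Big)H^2.
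$$

This proves (2.4).

If all large $t$ belong to $S$, then (ii) gives $\limsup f(x_t)\le\liminf f(x_t)$ and $\limsup f(x_t)<\infty$. Hence $f(x_t)$ has a limit in $[-\infty,\infty)$.

Suppose instead that infinitely many $t$ lie outside $S$, and take $\delta=1$. By (2.3) and (i), $x_{t+1}-x_t\to0$ along $S$. Using (1.2), (2.1), and (ii), choose $T$ so that from time $T$ on, (2.4) applies, $\|\nabla f(x_{t+1})\|\le2$ for $t\in S$, and

$$
f(x_\tau)\le f(x_\sigma)+\beta/2\qquad\text{if }\{\sigma,\dots,\tau-1\}\subset S.
$$

Let $\sigma_1\ge T$ lie outside $S$, and let $\sigma_{k+1}$ be the first index outside $S$ that is at least $\bar\sigma_k$. The numbers $H_k=\|\nabla f(x_{\sigma_k})\|$ exceed 1. They satisfy $H_{k+1}\le2H_k$, because either $\sigma_{k+1}=\bar\sigma_k$ or $\sigma_{k+1}-1\in S$. We have

$$
f(x_\tau)\le f(x_{\sigma_k})-\beta H_k^2+\beta/2\qquad\text{for }\bar\sigma_k\le\tau\le\sigma_{k+1},
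$$

so that $f(x_{\sigma_k})\to-\infty$. At the remaining times,

$$
f(x_\tau)\le f(x_{\sigma_{k+1}})+\beta H_k^2\le f(x_{\sigma_k})+\beta/2\qquad\text{for }\sigma_{k+1}\le\tau\le\bar\sigma_{k+1}.
$$

Thus $f(x_t)\to-\infty$.

In both cases $f(x_t)$ has a limit. If the limit is finite, the first inequality in (2.4) shows that $\|\nabla f(x_\sigma)\|\ge\delta$ for only finitely many $\sigma$. Since $\delta$ is arbitrary, $\nabla f(x_t)\to0$. ∎

To verify (ii), we compare $x_t$ with nearby sequences. Under (1.5) there are matrices $B_t$ such that

$$
s_t=-B_t\nabla f(x_t),\qquad y'B_ty\ge c_1\|y\|^2\ \ \forall\,y,\qquad\|B_t\|\le c_2.
$$

Indeed, if $g=\nabla f(x_t)=0$, take $B_t=c_1I$. Otherwise write $-s_t=\mu g+\pi$ with $\pi'g=0$, so that $\mu\ge c_1$, and take $B_t=\mu I+(\pi g'-g\pi')/\|g\|^2$. The second term is skew-symmetric with norm $\|\pi\|/\|g\|$, so $\|B_t\|\le\|s_t\|/\|g\|$.

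We define the *residuals* $e_t$ of an arbitrary sequence $y_t$ by

$$
y_{t+1}=y_t+\gamma_t\big(-B_t\nabla f(y_t)+e_t\big).
$$

The residuals of $x_t$ itself are the errors $w_t$. Suppose that at some time $t$,

$$
\gamma_te_t=\zeta_{t+1}-\zeta_t+\gamma_tu_t,\qquad\|\zeta_t\|\le1. \tag{2.5}
$$

The residual of the sequence $y_t-\zeta_t$ at that time is then $\bar e_t=u_t+B_t\big(\nabla f(y_t-\zeta_t)-\nabla f(y_t)\big)$, and therefore

$$
\|\bar e_t\|\le\|u_t\|+c_2L\,\omega(\|\zeta_t\|). \tag{2.6}
$$

**LEMMA 2.** *Assume* (1.5) *and* (C1). *If there is a sequence $y_t$ with $x_t-y_t\to0$ whose residuals satisfy $\sum_{t\in S}\gamma_t\|e_t\|^2<\infty$, then condition* (ii) *of Lemma* 1 *holds.*

*Proof.* Let $g_t=\nabla f(y_t)$ and $d_t=y_{t+1}-y_t$. Along $S$, the vectors $g_t$ are bounded and $\gamma_te_t\to0$. Hence $\|d_t\|\le1$ for large $t\in S$. For such $t$ and any $K>0$,

$$
g_t'd_t\le-\frac{c_1}2\gamma_t\|g_t\|^2+\frac{\gamma_t}{2c_1}\|e_t\|^2,
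$$

$$
P(\|d_t\|)\le\frac{\|d_t\|^2}{K\gamma_t}+\Delta(K\gamma_t)\le\frac{2\gamma_t}K\big(c_2^2\|g_t\|^2+\|e_t\|^2\big)+\Delta(K\gamma_t).
$$

With $K=4Lc_2^2/c_1$, inequality (2.1) yields

$$
f(y_{t+1})-f(y_t)\le\Big(\frac1{2c_1}+\frac{2L}K\Big)\gamma_t\|e_t\|^2+L\Delta(K\gamma_t).
$$

The right side is summable over $S$. Since $f(x_t)-f(y_t)\to0$ along $S$, condition (ii) follows. ∎

We can now prove sufficiency.

**PROPOSITION 1.** *Let $x_t$ be generated by* (1.3)–(1.5), *where $f$ satisfies* (1.2). *If* (C1)–(C3) *hold, then $x_t$ has the gradient convergence property.*

*Proof.* By (C2), $b_t\to0$. If $\sum_{t=\sigma}^\tau\gamma_t\le1$, then (1.6) gives

$$
\Big\|\sum_{t=\sigma}^\tau\gamma_tw_t\Big\|\le\|z_{\tau+1}\|+\|z_\sigma\|+\sup_{t\ge\sigma}b_t,
$$

so condition (i) of Lemma 1 holds.

Next, fix $\epsilon>0$. For large $t$ we have $b_t\le\omega(\epsilon)/2$ and $\gamma_tb_t\le\epsilon$, and hence

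$$
v_{t+1}\le\max\{2\epsilon,\ v_t-\gamma_t\omega(\epsilon)/2\}.
$$

Since $\sum_t\gamma_t=\infty$, this shows that (C2) alone implies $v_t\to0$.

Let $C=1+c_2L$. By (1.6), the errors have the form (2.5) for large $t$, with $\zeta_t=z_t$ and $u_t=\nabla\Phi(z_t)$. By (2.6), the residuals $e_t$ of $x_t-z_t$ satisfy $\|e_t\|\le Cb_t$ from some time $T$ on.

We now subtract a second time. Choose $\lambda_t\in[0,1]$ with $\lambda_tv_t=(v_t-\gamma_t\omega(v_t))^+$, and define a new sequence by

$$
\zeta_t=0\quad(t\le T),\qquad\zeta_{t+1}=\lambda_t\zeta_t+\gamma_te_t\quad(t\ge T).
$$

Comparison with (1.7) shows by induction that $\|\zeta_t\|\le Cv_t$, so $\zeta_t\to0$. For large $t$, relation (2.5) holds with $u_t=(1-\lambda_t)\zeta_t/\gamma_t$, and $\|u_t\|\le C\omega(v_t)$. By (2.6), the residuals of $x_t-z_t-\zeta_t$ are eventually bounded in norm by

$$
C\omega(v_t)+c_2L\,\omega(Cv_t)\le C^2\omega(v_t).
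$$

In view of (C3), Lemma 2 gives condition (ii), and Lemma 1 completes the proof. ∎

*Remark.* In the Lipschitz case, (C3) has a simple form. Let $\gamma_t\le1/2$, divide time into consecutive intervals $I_k$ with $1\le\sum_{t\in I_k}\gamma_t\le2$, and put $m_k=\sum_{t\in I_k}\gamma_t\|z_t\|$. Solving the linear recursion (1.7) gives

$$
e^{-8}m_{k-1}\le v_t\le\sum_{j\le k}e^{-(k-j-1)}m_j\qquad\text{for }t\in I_k.
$$

Thus (C3) is equivalent to $\sum_km_k^2<\infty$. This is strictly weaker than $\sum_t\gamma_t\|z_t\|^2<\infty$. For example, let $\gamma_t=1/(t+2)$. Choose the errors so that $\|z_t\|=k^{-1/8}$ on a part of $I_k$ whose stepsizes have a sum of order $k^{-1/2}$, and $z_t=0$ elsewhere. The two series then behave like $\sum_kk^{-5/4}$ and $\sum_kk^{-3/4}$, respectively.

## 3. Necessity of the conditions

We now show that the failure of any one of the three conditions can be exploited. This can be done with a nonnegative cost and with directions arbitrarily close to steepest descent.

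**PROPOSITION 2.** *Let $\gamma_t$ satisfy* (1.4), *let $w_t\in\Re^n$, and suppose that one of* (C1)–(C3) *fails. Let $\epsilon\in(0,1)$. Then there are a function $f:\Re^{n+1}\to[0,\infty)$ satisfying* (1.2), *and a sequence generated by*

$$
x_{t+1}=x_t+\gamma_t\big(s_t+(w_t,0)\big),\qquad\|s_t+\nabla f(x_t)\|\le\epsilon\|\nabla f(x_t)\|,
$$

*such that $\nabla f(x_t)$ does not converge to zero. If* (C1) *or* (C2) *fails, one can take $s_t=-\nabla f(x_t)$.*

*Remarks.* (a) These directions satisfy (1.5) with $c_1=1-\epsilon$ and $c_2=1+\epsilon$.

(b) The proof uses the additional coordinate and, for (C3), the freedom in $s_t$. We do not claim necessity when the dimension is held at $n$, or necessity of (C3) for exact steepest descent.

*Proof of Proposition* 2. If $\|x\|\ge\|y\|>0$ and $d=\|x-y\|$, the unit vectors along $x$ and $y$ differ by at most $\min\{2,d/\|y\|\}$. Consequently,

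$$
\|\nabla\Phi(x)-\nabla\Phi(y)\|\le\omega(d)+\omega(\|y\|)\min\{2,d/\|y\|\}\le3\omega(d),
$$

and $\Phi$ satisfies (1.2). We take

$$
f(z,\xi)=\Phi(z)+h(\xi)-\inf h,
$$

where $h:\Re\to\Re$ is bounded below and satisfies (1.2). We start at $x_0=0$ and use $s_t=-\nabla f(x_t)+(0,\beta_t)$. Then $x_t=(z_t,\xi_t)$, with $z_t$ as in (1.6). The directions are as required provided that

$$
\xi_{t+1}=\xi_t-\gamma_t\nabla h(\xi_t)+\gamma_t\beta_t,\qquad0\le\beta_t\le\epsilon b_t. \tag{3.1}
$$

It remains to choose $h$ and $\beta_t$.

*Case 1:* (C2) *fails.* Take $h=0$ and $\beta_t=0$. Then $\|\nabla f(x_t)\|=\omega(\|z_t\|)$, which does not tend to zero.

*Case 2:* (C1) *fails.* We take $\beta_t=0$ and construct an $h$ that slopes downward at each iterate but rises between iterates.

Fix $K$ with $\sum_t\Delta(K\gamma_t)=\infty$, and let $\rho_t\in[0,1]$ attain the maximum in $\Delta(K\gamma_t)$. Since $\Delta\ge0$,

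$$
\rho_t\le K\gamma_t\omega(\rho_t),\qquad\sum_t\rho_t\ge\sum_tP(\rho_t)=\infty.
$$

The map $A_t(q)=q+K\gamma_t\omega(q)$ is an increasing bijection of $[0,\infty)$. Let

$$
q_t^*=\sup_{j\ge t}\big(A_t^{-1}\circ\cdots\circ A_{j-1}^{-1}\big)(\rho_j),
$$

where the term with $j=t$ is $\rho_t$. Then $0<q_t^*\le1$ and

$$
q_t^*=\max\{\rho_t,A_t^{-1}(q_{t+1}^*)\}. \tag{3.2}
$$

Consider any sequence $q_t$ such that

$$
q_t\ge q_t^*,\qquad|q_{t+1}-q_t|\le d_t,\qquad\text{where }d_t=K\gamma_t\omega(q_t). \tag{3.3}
$$

Note that $d_t\ge\rho_t$. Set $\xi_0=0$ and $\xi_{t+1}=\xi_t+d_t$, so that $\xi_t\to\infty$. Let $q(\cdot)$ be the piecewise linear function with $q(\xi_t)=q_t$, and let $D(\xi)$ be the distance from $\xi$ to $\{\xi_0,\xi_1,\dots\}$. Define $h$ by $h(0)=0$ and

$$
\nabla h(\xi)=-K\omega(q(\xi))+16K\omega(D(\xi))\quad(\xi\ge0),\qquad\nabla h(\xi)=\nabla h(0)\quad(\xi<0).
$$

Both $q(\cdot)$ and $D(\cdot)$ are Lipschitz with constant 1, so $h$ satisfies (1.2) with $L=17K$. Since $\nabla h(\xi_t)=-K\omega(q_t)$, recursion (3.1) holds. Using $\omega(u)\ge u\,\omega(d_t)/d_t$ for $u\le d_t$, we get

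$$
h(\xi_{t+1})-h(\xi_t)\ge4KP(d_t)-KQ_t,\qquad Q_t=\int_{\xi_t}^{\xi_{t+1}}\omega(q(\xi))\,d\xi. \tag{3.4}
$$

If $|q_{t+1}-q_t|=d_t$, then $Q_t=|\phi(q_{t+1})-\phi(q_t)|$. If $q_t\le d_t$, then $Q_t\le2P(d_t)$ and $\phi(q_t)\le P(d_t)$.

Consider a step with $q_t=q_t^*$ and $q_{t+1}=q_{t+1}^*$. By (3.2), either $q_{t+1}=q_t+d_t$, or else $q_t=\rho_t\le d_t$ and $q_{t+1}\le q_t+d_t$. In both cases the step is allowed by (3.3), and (3.4) gives

$$
h(\xi_{t+1})-h(\xi_t)\ge KP(\rho_t)-K\big(\phi(q_{t+1})-\phi(q_t)\big). \tag{3.5}
$$

We now specify $q_t$. Start from $q_0=q_0^*$ and repeat the following cycle.

1. Set $q_{t+1}=q_t+d_t$ until $q_t>1$.
2. Set $q_{t+1}=\max\{q_t-d_t,q_{t+1}^*\}$ until $q_t=q_t^*$.
3. Set $q_{t+1}=q_{t+1}^*$ until $h(\xi_t)\ge0$.

The last rule is well defined because $h(\xi_t)$ depends only on $q_0,\dots,q_t$. All steps obey (3.3), since $q_{t+1}^*\le A_t(q_t^*)\le q_t+d_t$. The first two phases end because $\sum_td_t=\infty$, and the third ends by (3.5).

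The sequences $q_t$ and $d_t$ are bounded, and so is $\nabla h$. Each cycle starts with $h(\xi_t)\ge0$. The terms $Q_t$ telescope in phase 1, and also in phase 2 apart from its last step, while (3.5) covers phase 3. The decrease of $h$ within a cycle is therefore bounded uniformly over the cycles. Also, $h\ge0$ on $(-\infty,0]$. Thus $h$ is bounded below, while $|\nabla h(\xi_t)|\ge K$ at least once in each cycle.

*Case 3:* (C1) *and* (C2) *hold, and* (C3) *fails.* As shown in the proof of Proposition 1, $v_t\to0$. Choose $t_0$ so that $\gamma_t,b_t,v_t\le1/2$ for $t\ge t_0$. We first find periods during which $\beta_t$ can push the iterate uphill.

**LEMMA 3.** *In Case* 3, *there are disjoint finite intervals of integers $J_1,J_2,\dots\subset[t_0,\infty)$, in increasing order, such that the numbers $m_k=\sum_{t\in J_k}\gamma_tb_t$ satisfy*

$$
0<m_k\le1,\qquad\sum_{t\in J_k}\gamma_t\le\frac{5m_k}{\omega(m_k)},\qquad\sum_kP(m_k)=\infty. \tag{3.6}
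$$

*Proof.* For $r,\gamma\in(0,1]$ we have

$$
P(r)\le\gamma\omega(r)^2\le2\Delta(2\gamma)\qquad\text{if }\gamma\omega(r)>r. \tag{3.7}
$$

The second inequality follows by using the point $\gamma\omega(r)$ in the definition of $\Delta(2\gamma)$. In particular, $\gamma\omega(r)^2\le P(r)+2\Delta(2\gamma)$ in all cases.

We divide the times $t\ge t_0$ into consecutive intervals $I_0,I_1,\dots$. Let $V_k$ be the value of $v_t$ at the start of $I_k$, let $g_k$ be the last stepsize in $I_k$, and let

$$
M_k=\sum_{t\in I_k}\gamma_tb_t,\qquad\Gamma_k=\sum_{t\in I_k}\gamma_t.
$$

We take $I_k$ to be the shortest nonempty interval for which $M_k\ge V_k/4$ or $\Gamma_k\ge V_k/\omega(V_k)$. The last ratio is read as 0 if $V_k=0$. Then $M_k\le1$ and $\Gamma_k\le V_k/\omega(V_k)+g_k$, and $v_t\le2V_k$ on $I_k$. Hence

$$
\sum_{t\in I_k}\gamma_t\omega(v_t)^2\le4\Gamma_k\omega(V_k)^2\le8P(V_k)+8\Delta(2g_k).
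$$

Since (C1) holds and (C3) fails, $\sum_kP(V_k)=\infty$.

Let $\mathcal K=\{k:M_k\ge V_k/4\}$. For $k\in\mathcal K$ we have $V_{k+1}\le V_k+M_k\le5M_k$, and so $P(V_{k+1})\le25P(M_k)$.

For $k\notin\mathcal K$ we claim that $V_{k+1}\le V_k/2+M_k$. This is clear if $(v_t-\gamma_t\omega(v_t))^+\le V_k/2$ for some $t\in I_k$. Otherwise $v_{t+1}\le v_t-\gamma_t\omega(V_k)/2+\gamma_tb_t$ throughout $I_k$, and the claim follows from $\Gamma_k\ge V_k/\omega(V_k)$. Thus $V_{k+1}\le\frac34V_k$ and $P(V_{k+1})\le\frac34P(V_k)$.

Summing these bounds, we obtain for every $N$

$$
\frac14\sum_{k=0}^NP(V_k)\le P(V_0)+25\sum_{k\in\mathcal K}P(M_k).
$$

The last series therefore diverges. Remove from $\mathcal K$ the indices with $M_k=0$ or $g_k\omega(M_k)>M_k$. By (3.7) and (C1), the series still diverges. The remaining indices satisfy

$$
\Gamma_k\le\frac{4M_k}{\omega(4M_k)}+g_k\le\frac{5M_k}{\omega(M_k)},
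$$

and their intervals have the required properties. ∎

We finish Case 3 by building $\nabla h$ from adjacent *tents*. A tent is a function on an interval that vanishes at both ends and is linear on each half. Put $h=0$ on $(-\infty,0]$.

While the iterate is crossing a tent, we let $\beta_t$ be the largest number in $[0,\epsilon b_t]$ for which $\xi_{t+1}$ does not pass the right end. Between crossings we let $\beta_t=0$, and the iterate rests at a junction, where $\nabla h=0$. There are two kinds of tents.

An *ascent* is associated with an interval $J_k$ and is crossed during $J_k$. It has base length $\epsilon m_k/2$ and height $\epsilon\omega(m_k)/20$, so its slopes are $\pm\omega(m_k)/(5m_k)$. By (3.6), for $t\in J_k$ and $\xi$ in the base, the point $\xi-\gamma_t\nabla h(\xi)$ lies between the left end and $\xi$. The iterate thus stays in the base. If it did not reach the right end during $J_k$, we would have $\beta_t=\epsilon b_t$ throughout $J_k$. The total displacement would then be at least

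$$
\epsilon m_k-\frac{5m_k}{\omega(m_k)}\cdot\frac{\epsilon\omega(m_k)}{20}=\frac{3\epsilon m_k}4,
$$

which exceeds the base length. So the ascent is crossed, and $h$ increases by $\epsilon^2P(m_k)/80$.

A *descent* has base length 2 and height $-1$, and it lowers $h$ by 1. Since $\gamma_t\le1/2$, the point $\xi-\gamma_t\nabla h(\xi)$ lies between $\xi$ and the right end. Each step that does not reach this end advances by at least $\epsilon\gamma_tb_t$. The crossing takes finite time because $\sum_t\gamma_tb_t\ge\sum_kP(m_k)=\infty$. No step is longer than 1, so some iterate has $|\nabla h(\xi_t)|\ge1/2$.

We lay down ascents for successive intervals $J_k$ until $h\ge1$, which happens by (3.6). We then lay down one descent, resume with the first $J_k$ that begins after it has been crossed, and continue in this way. The tents cover $[0,\infty)$, the function $h$ is nonnegative, and $|\nabla h(\xi_t)|\ge1/2$ infinitely often.

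At two points of one tent that are a distance $d$ apart, $\nabla h$ differs by at most $\omega(d)$. For an ascent this follows from $d\,\omega(m_k)/m_k\le\omega(d)$, and for a descent from $\min\{d,1\}\le\omega(d)$. Since $\nabla h$ vanishes at the junctions, $h$ satisfies (1.2) with $L=2$. ∎

In all three cases, $h$ and $\beta_t$ depend on the errors only through the numbers $\|z_t\|$. We will use this in the next section.

## 4. Stochastic gradient methods

We turn to martingale noise, which may have infinite variance, may grow with the gradient, and may be accompanied by a bias. Lemma 1 lets us concentrate on the times in $S$, at which the conditional moments of the noise are bounded. Throughout this section, $p\in(1,2]$ and $\omega(r)/r^{p-1}$ is nonincreasing on $(0,1]$. For $p=2$ this places no restriction on $\omega$.

**PROPOSITION 3.** *Let $f$ satisfy* (1.2), *let $\mathcal F_t$ be a filtration, and let*

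$$
x_{t+1}=x_t+\gamma_t(s_t+w_t+a_t).
$$

*Suppose that the following hold with probability* 1.

(a) *The vectors $x_t$, $s_t$, and $a_t$ are $\mathcal F_t$-measurable.*

(b) *The directions satisfy* (1.5).

(c) *For a deterministic constant $A$, and numbers $\alpha_t\ge0$ with $\sum_t\gamma_t\alpha_t^2<\infty$,*

$$
E[w_t\mid\mathcal F_t]=0,\qquad E[\|w_t\|^p\mid\mathcal F_t]\le A\big(1+\|\nabla f(x_t)\|\big)^p,\qquad\|a_t\|\le\alpha_t\big(1+\|\nabla f(x_t)\|\big).
$$

(d) *The stepsizes are deterministic and satisfy* (1.4), *and for some deterministic nonincreasing sequence $r_t\in(0,1]$,*

$$
\sum_{t=0}^\infty\Big(\gamma_t\,\omega(r_t)^2+\gamma_t^p\,\frac{\omega(r_t)}{r_t^{p-1}}\Big)<\infty. \tag{4.1}
$$

*Then $x_t$ has the gradient convergence property with probability* 1. *If $\omega(r)=r^{p-1}$, then* (4.1) *reduces to $\sum_t\gamma_t^p<\infty$, and* (1.5) *may be weakened to* (2.3).

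*Remark.* For $p=2$, the last assertion contains Proposition 3 of [BeT00] (take $a_t=0$). It also contains Proposition 1 of that paper (take $w_t=0$ and $\alpha_t$ proportional to $\gamma_t$).

*Proof of Proposition* 3. We use two standard results. The first follows from the inequalities of Burkholder and Doob [Bur73]: martingale differences $D_t$ in $\Re^n$ satisfy

$$
E\Big[\sup_{\tau\ge\sigma}\Big\|\sum_{t=\sigma}^\tau D_t\Big\|^p\Big]\le C_{p,n}\sum_{t\ge\sigma}E[\|D_t\|^p]. \tag{4.2}
$$

The second is the supermartingale theorem of [RoS71]. Let $X_t$, $W_t$ be nonnegative and adapted, with $E[X_{t+1}\mid\mathcal F_t]\le X_t-W_t+Z_t$ for summable constants $Z_t\ge0$. Then, with probability 1, $X_t$ converges and $\sum_tW_t<\infty$.

The hypotheses involve $\omega$ only on $[0,1]$, so we may assume that $\omega=1$ on $[1,\infty)$. Let $\Lambda_t=\omega(r_t)/r_t^{p-1}$. Since $\Lambda_t\ge1$, we have $\sum_t\gamma_t^p<\infty$.

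We first check (C1). A maximizer $\rho$ in $\Delta(K\gamma_t)$ satisfies $\rho\le K\gamma_t\omega(\rho)\le K\gamma_t$. If $\rho\le r_t$, then $P(\rho)\le K\gamma_t\omega(r_t)^2$. If $\rho>r_t$, then $P(\rho)\le\Lambda_t\rho^p\le K^p\Lambda_t\gamma_t^p$. As $\Delta(K\gamma_t)\le P(\rho)$, condition (C1) follows from (4.1).

We next verify condition (i) of Lemma 1 for the errors $w_t+a_t$. Let $G_t=1+\|\nabla f(x_t)\|$, let $\chi_{t,j}$ be the indicator of the event $2^j\le G_t<2^{j+1}$, and put

$$
Y_\sigma=\sup_{j\ge0}\ \sup_{\tau\ge\sigma}\ 2^{-j}\Big\|\sum_{t=\sigma}^\tau\gamma_t\chi_{t,j}w_t\Big\|.
$$

Applying (4.2) for each $j$ and summing over $j$, we get

$$
E[Y_\sigma^p]\le2^pAC_{p,n}\sum_{t\ge\sigma}\gamma_t^p\to0.
$$

Since $Y_\tau\le2Y_\sigma$ for $\tau\ge\sigma$, it follows that $Y_\sigma\to0$ with probability 1. Let $G=\max_{\sigma\le t\le\tau}G_t$. We sum over the $j$ with $2^j\le G$, and apply the Cauchy–Schwarz inequality to the bias. When $\sum_{t=\sigma}^\tau\gamma_t\le1$, this gives

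$$
\Big\|\sum_{t=\sigma}^\tau\gamma_t(w_t+a_t)\Big\|\le\Big(2Y_\sigma+\Big(\sum_{t\ge\sigma}\gamma_t\alpha_t^2\Big)^{1/2}\Big)G,
$$

which is (i).

For (ii) we need an elementary inequality. If $r>0$, $R=(r^2+\|\zeta\|^2)^{1/2}$, and $\bar R=(r^2+\|\zeta+d\|^2)^{1/2}$, then

$$
\phi(\bar R)\le\phi(R)+\frac{\omega(R)}R\zeta'd+3\frac{\omega(r)}{r^{p-1}}\|d\|^p. \tag{4.3}
$$

To see this when $\|d\|\le R$, note that $u\mapsto\phi(\sqrt u)$ is concave. The excess of $\phi(\bar R)$ over the first two terms on the right is therefore at most

$$
\frac{\omega(R)}{2R}\|d\|^2\le\frac{\omega(R)}{R^{p-1}}\|d\|^p\le\frac{\omega(r)}{r^{p-1}}\|d\|^p.
$$

When $\|d\|>R$, we use $\bar R\le R+\|d\|$. The excess is at most $\|d\|\omega(2\|d\|)+\|d\|\omega(R)\le3P(\|d\|)$, and $P(\|d\|)\le\omega(r)r^{1-p}\|d\|^p$ because $\|d\|>r$.

Let $\chi_t$ be the indicator of the event $t\in S$. Starting from $\zeta_0=0$, define

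$$
R_t=(r_t^2+\|\zeta_t\|^2)^{1/2},\qquad u_t=\frac{\omega(R_t)}{R_t}\zeta_t,\qquad\zeta_{t+1}=\zeta_t-\gamma_tu_t+\gamma_t\chi_tw_t.
$$

We have $\|u_t\|\le1$ and $E[\|\chi_tw_t\|^p\mid\mathcal F_t]\le2^pA$. Since $r_{t+1}\le r_t$, inequality (4.3) gives, for some constant $C$,

$$
E[\phi(R_{t+1})\mid\mathcal F_t]\le\phi(R_t)-\gamma_t\|u_t\|^2+C\Lambda_t\gamma_t^p.
$$

Hence, with probability 1, $\phi(R_t)$ converges and $\sum_t\gamma_t\|u_t\|^2<\infty$. Moreover,

$$
\omega(R_t)^2=\|u_t\|^2+\frac{\omega(R_t)^2}{R_t^2}r_t^2\le\|u_t\|^2+\omega(r_t)^2,
$$

so $\sum_t\gamma_t\omega(R_t)^2<\infty$. This forces $\liminf R_t=0$. Therefore $R_t\to0$ and $\zeta_t\to0$.

For $t\in S$ we have $\gamma_t(w_t+a_t)=\zeta_{t+1}-\zeta_t+\gamma_t(u_t+a_t)$. By (2.6), at large times in $S$ the residual of $x_t-\zeta_t$ has norm at most $(1+c_2L)\omega(R_t)+2\alpha_t$. Lemma 2 gives (ii), and Lemma 1 gives the first assertion.

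Finally, let $\omega(r)=r^{p-1}$ on $[0,1]$. Then $\Lambda_t=1$ however fast $r_t$ decreases, so (4.1) reduces to $\sum_t\gamma_t^p<\infty$. Assume only (2.3). The proof of (i) is unchanged, and it implies $\|x_{t+1}-x_t\|\le1$ for large $t\in S$. At such times, (2.1) gives

$$
f(x_{t+1})-f(x_t)\le\chi_t\gamma_t\nabla f(x_t)'w_t+\frac{\gamma_t\alpha_t^2}{c_1}+L\gamma_t^p\big(2c_2+\chi_t\|w_t\|+2\alpha_t\big)^p.
$$

The series of the first terms on the right converges with probability 1, by (4.2). The other terms are summable with probability 1, because $E[\chi_t\|w_t\|^p]\le2^pA$ and $\alpha_t^p\le1+\alpha_t^2$. Thus (ii) holds, and Lemma 1 applies again. ∎

For monotone stepsizes, condition (4.1) cannot be weakened.

**PROPOSITION 4.** *Let $\gamma_t\le1$ be nonincreasing and satisfy* (1.4). *Define $r_t\in(0,1]$ by $r_t^{p-1}\omega(r_t)=\gamma_t^{p-1}$. If*

$$
\sum_{t=0}^\infty\gamma_t\,\omega(r_t)^2<\infty, \tag{4.4}
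$$

*then* (4.1) *holds. If* (4.4) *fails, there are a deterministic function $f:\Re^2\to[0,\infty)$ satisfying* (1.2), *and a process satisfying assumptions* (a)–(c) *of Proposition* 3 *with $a_t=0$, such that $\nabla f(x_t)$ converges to zero on no sample path.*

*Proof.* The sequence $r_t$ is nonincreasing, and it makes the two terms in (4.1) equal. This proves the first statement.

Suppose that (4.4) fails. We construct scalar noise for which $|z_t|$ is deterministic. Let

$$
R_0=0,\qquad\mu_t=R_t-\gamma_t\omega(R_t),\qquad R_{t+1}=\max\{r_{t+1},\mu_t\}.
$$

For $t\ge1$, the sequence $R_t$ is nonincreasing and $R_t\ge r_t\ge\gamma_t$. As $\omega(r)/r$ is nonincreasing, it follows that $\mu_t\ge r_t-\gamma_t\omega(r_t)\ge0$.

Given the past, with $|z_t|=R_t$, choose $z_{t+1}\in\{-R_{t+1},R_{t+1}\}$ at random with mean $z_t-\gamma_t\nabla\Phi(z_t)$. This is possible because the mean has absolute value $\mu_t\le R_{t+1}$. Define $w_t$ by (1.6), and let $\mathcal F_t$ be generated by $z_0,\dots,z_t$. Then $E[w_t\mid\mathcal F_t]=0$, and $w_0$ is bounded.

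Let $t\ge1$. If $R_{t+1}=\mu_t$, then $w_t=0$. Otherwise $R_{t+1}=r_{t+1}\le r_t$, so $|\gamma_tw_t|\le2r_t$ and

$$
E[|\gamma_tw_t|\mid\mathcal F_t]=\frac{R_{t+1}^2-\mu_t^2}{R_{t+1}}\le2(R_{t+1}-\mu_t)\le2\gamma_t\omega(r_t).
$$

Therefore

$$
E[|w_t|^p\mid\mathcal F_t]\le\gamma_t^{-p}(2r_t)^{p-1}\cdot2\gamma_t\omega(r_t)=2^p.
$$

We claim that (C2) or (C3) fails. If (C2) holds, then $v_t$ is bounded. By (1.7), $\gamma_tb_t\le\gamma_t\omega(v_t)+v_{t+1}-v_t$. Multiplying by the nonincreasing sequence $b_t=\omega(R_t)$ and summing by parts, we get

$$
\sum_{t=1}^T\gamma_tb_t^2\le\sum_{t=1}^T\gamma_tb_t\omega(v_t)+b_1\sup_tv_t\le\frac12\sum_{t=1}^T\gamma_t\big(b_t^2+\omega(v_t)^2\big)+b_1\sup_tv_t.
$$

Since $b_t\ge\omega(r_t)$ and (4.4) fails, (C3) fails.

Now apply Proposition 2 on each sample path. The numbers $|z_t|$ are the same on all paths, and hence so are $f$ and $\beta_t$. In particular, $x_t$ and $s_t$ are $\mathcal F_t$-measurable. ∎

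*Remarks.* (a) For $\omega(r)=r^\nu$ with $\nu\le p-1$, condition (4.4) is (1.8). For example, $\nu=1/4$ and $p=3/2$ give the exponent $4/3$ in place of $1+\nu=5/4$. If $\nu>p-1$, then (1.2) also holds with the modulus $r^{p-1}$, and $\sum_t\gamma_t^p<\infty$ suffices.

(b) Since $r^{p-1}\le\omega(r)\le1$ on $(0,1]$, we have $\gamma_t\le r_t\le\gamma_t^{1/2}$. For the classical stepsize $\gamma_t=1/(t+1)$, gradient convergence is therefore guaranteed if and only if

$$
\int_0^1\frac{\omega(r)^2}r\,dr<\infty.
$$

This includes gradients that are not Hölder continuous of any order.

## 5. Gradient methods with correlated noise

The lemmas of section 2 concern a single sample path, so they also apply when there is no martingale structure. We illustrate this with noise for which only the growth of partial sums is known. Assume that for some $A>0$ and $H\in[0,1)$,

$$
E\Big[\max_{1\le l\le N}\Big\|\sum_{t=\sigma}^{\sigma+l-1}w_t\Big\|^2\Big]\le AN^{2H}\qquad\forall\,\sigma\ge0,\ N\ge1. \tag{5.1}
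$$

For $H>1/2$, the same bound without the maximum implies (5.1) with a larger constant [Mor76]. Thus (5.1) covers long-range dependent noise with $|E[w_i'w_j]|=O\big((1+|i-j|)^{2H-2}\big)$. Mean square error bounds for stochastic approximation with such noise are given in [CYOB26]. Our concern here is convergence with probability 1 for a nonconvex cost.

**PROPOSITION 5.** *Let $f$ satisfy* (1.2) *with $\omega(r)=r^\nu$, $0<\nu\le1$. Let $x_t$ satisfy* (1.3), (1.5), *and* (5.1), *with $\gamma_t=(t+1)^{-\lambda}$. If*

$$
\frac1{1+2\theta}<\lambda\le1,\qquad\text{where }\theta=\frac{\nu(1-H)}{1-H+\nu H},
$$

*then $x_t$ has the gradient convergence property with probability* 1.

*Proof.* We have $\sum_t\gamma_t^{1+2\theta}<\infty$. This implies (C1), since $1+2\theta\le1+2\nu\le(1+\nu)/(1-\nu)$ when $\nu<1$.

Let $\kappa=\nu/(1-H+\nu H)$. Then $\kappa\le1$ and

$$
\kappa(1-H)=\nu(1-\kappa H)=\theta. \tag{5.2}
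$$

Divide time into consecutive intervals $I_k$, where $I_k$ has first stepsize $g_k$ and contains $\lceil g_k^{-\kappa}\rceil$ indices. Since $\lambda\kappa\le1$, the stepsizes in $I_k$ lie between $g_k/2$ and $g_k$. Their sum $\Gamma_k$ lies between $g_k^{1-\kappa}/2$ and $2g_k^{1-\kappa}$.

Let $M_k$ be the largest norm of a sum of $\gamma_tw_t$ over an initial segment of $I_k$. Summation by parts and (5.1) give $E[M_k^2]\le4Ag_k^{2(1-\kappa H)}$. By (5.2) and Jensen's inequality, for some constant $C$,

$$
E\big[(M_k/\Gamma_k)^2+M_k^{2\nu}\big]\le Cg_k^{2\theta}.
$$

Since $\sum_k\Gamma_kg_k^{2\theta}\le4\sum_t\gamma_t^{1+2\theta}<\infty$, we have with probability 1

$$
\sum_k\Gamma_k\big((M_k/\Gamma_k)^2+M_k^{2\nu}\big)<\infty. \tag{5.3}
$$

In particular $M_k\to0$, because $\Gamma_k\le2$.

For $t\in I_k$, put

$$
u_t=\frac1{\Gamma_k}\sum_{i\in I_k}\gamma_iw_i,\qquad\zeta_t=\sum_{i<t}\gamma_i(w_i-u_i).
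$$

Then $\gamma_tw_t=\zeta_{t+1}-\zeta_t+\gamma_tu_t$, and $\zeta_t$ vanishes at the start of each interval. On $I_k$ we have $\|u_t\|\le M_k/\Gamma_k$ and $\|\zeta_t\|\le2M_k$. By (5.3),

$$
\zeta_t\to0,\qquad\sum_t\gamma_t\big(\|u_t\|^2+\omega(\|\zeta_t\|)^2\big)<\infty.
$$

Condition (i) of Lemma 1 follows by telescoping and the Cauchy–Schwarz inequality. Condition (ii) follows from (2.6) and Lemma 2, applied to $x_t-\zeta_t$. ∎

For a Lipschitz gradient, the requirement is $\lambda>1/(3-2H)$, which is the familiar $\lambda>1/2$ when $H=1/2$. For $H=1/p$, the exponent $1+2\theta$ equals the one in (1.8). We have not proved that Proposition 5 is sharp under (5.1).
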